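# Which Games Are Learned under Every Monotone Information Structure?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a finite game with ordered actions. Give the players one-dimensional, possibly correlated, signals and add to each payoff a term depending on own action and the signals. Players revise their cutoffs by the kernel rule of Beggs (2015). This paper asks when play approaches the equilibrium set in every smooth extension of this kind with increasing interim incentives, dominance regions and diminishing returns. The answer covers all numbers of players and actions except 2×2×2, under a connectedness condition that holds generically. Convergence is guaranteed if and only if the game has the cross differences of a potential, supermodular or pairwise zero-sum game, up to a weight or sign for each cutoff. Every other such game has a private-values extension with an attracting cycle.

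Keywords: Bayesian games, cutoff strategies, learning, stochastic approximation, limit cycles

## 1. Introduction

An economist who writes down a Bayesian game usually knows more about how the players affect one another than about how their private information is distributed. It is therefore useful to know which forms of interaction lead players to equilibrium whatever that distribution may be.

Beggs (2015) gave two answers. His players switch actions at cutoffs, and move each cutoff according to the payoffs realized at nearby signals. He proved convergence in potential games and in supermodular games with diminishing returns, and left other games open.

This paper shows that there is one further answer, pairwise zero-sum interaction, and that under the conditions below there are no others.

A finite base game is held fixed. The distribution of signals is allowed to vary, as are additive payoff terms that do not involve the opponents' actions. The resulting Bayesian game must be smooth, with increasing interim incentives, dominance regions and diminishing returns. The base game is called learnable if the rule approaches the equilibrium set in all these extensions.

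The main result assumes that influence is mutual and that the network of interactions is sufficiently connected, as is true generically. It excludes the single format 2×2×2. It states that a game is learnable exactly when it is of potential, supermodular or zero-sum type. With two actions per player these are the familiar classes. With more actions they are larger, since each cutoff may carry its own weight or sign.

Outside the three classes, some extension with private values has an attracting periodic orbit. If the game has even one instance of mutual complementarity or mutual substitutability, the signals can be chosen affiliated and arbitrarily close to independent. For example, a public good game with binary contributions, three or more players and strictly concave benefits is learnable only if the benefit functions have proportional second differences.

The three classes recur in the literature as sufficient conditions, notably in Hofbauer and Sandholm (2002) on stochastic fictitious play with independent shocks. Failures of convergence have mostly been shown by example, as in Shapley (1964) and Jordan (1993). Hart and Mas-Colell (2003) show that uncoupled dynamics cannot succeed in all games, but do not identify the games in which a given rule succeeds.

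The closest converse appears to be that of Hofbauer and Hopkins (2005). They show for two players that a mixed equilibrium is stable under all perturbed best response dynamics only if the game is a rescaled zero-sum game. Ghosh (2026) finds sharp conditions for best response dynamics within several families of concave games. He obtains cycles from Hopf bifurcations and from perturbed families of periodic orbits, and both devices are used below. The present result concerns global convergence, any number of players and correlated information.

The proofs of convergence for potential and supermodular types follow Beggs (2015) and Benaïm and Faure (2012). The proof for zero-sum type adapts Rosen (1965). The main work lies in the converse. There the signals are used to make the cutoffs behave like a network of the kind studied by Hopfield (1984) and Hirsch (1989), with adjustable weights on its links.

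Section 2 defines the games and Section 3 the learning rule. Section 4 gives examples. Section 5 states the results and Section 6 concludes. Proofs are in the Appendix.

## 2. The Static Game

There are $p\ge2$ players. Player $i$ has actions $0,\dots,m_i$, with $m_i\ge1$, and base payoff $g_i(a)$. A *cutoff* is a pair $\alpha=(i,j)$ with $1\le j\le m_i$. The base gain at $\alpha$ is
$$d_\alpha(a)=g_i(j,a_{-i})-g_i(j-1,a_{-i}).$$
For a cutoff $\beta=(l,j')$ of another player, the *cross difference* is
$$M_{\alpha\beta}(a)=d_\alpha(j',a_{-l})-d_\alpha(j'-1,a_{-l}).$$
It depends only on the actions of players other than $i$ and $l$. Put $M_{\alpha\beta}=0$ when $\alpha$ and $\beta$ belong to the same player.

The *interaction graph* $\Gamma$ has the cutoffs as vertices. It joins $\alpha$ and $\beta$ if $M_{\alpha\beta}$ or $M_{\beta\alpha}$ is not identically zero. A graph is 2-connected if it has at least three vertices and remains connected when any one is removed.

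**Assumption 1** *(a) $M_{\alpha\beta}\equiv0$ if and only if $M_{\beta\alpha}\equiv0$. (b) Either $\Gamma$ is 2-connected, or $p=2$ and $\Gamma$ is a tree.*

This holds whenever no cross difference between distinct players vanishes, and so for an open dense set of games of every size. It also allows sparse networks.

**Definition 1** *The game $g$ is of*

- *potential type if there are weights $\lambda_\alpha>0$ with $\lambda_\alpha M_{\alpha\beta}(a)=\lambda_\beta M_{\beta\alpha}(a)$,*
- *supermodular type if there are signs $s_\alpha=\pm1$ with $s_\alpha s_\beta M_{\alpha\beta}(a)\ge0$,*
- *zero-sum type if there are weights $\lambda_\alpha>0$ with $\lambda_\alpha M_{\alpha\beta}(a)=-\lambda_\beta M_{\beta\alpha}(a)$,*

*in each case for all $\alpha$, $\beta$ and $a$.*

The first class contains the weighted potential games of Monderer and Shapley (1996). The second contains the supermodular games. The third contains all sums of bilateral zero-sum games.

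Now let player $i$ observe a signal $t_i\in[0,1]$. The signals have joint density $f$, marginal densities $f_i$ and marginal distribution functions $F_i$. Payoffs are
$$U_i(a,t)=g_i(a)+c_i(a_i,t).$$
Values are *private* if $c_i$ depends on $t$ only through $t_i$.

An increasing strategy is described by the signals $k_{(i,j)}$ at which $i$ moves from action $j-1$ to action $j$. Profiles of such strategies form the polytope
$$\Sigma=\{k:\ 0\le k_{(i,1)}\le\dots\le k_{(i,m_i)}\le1\ \text{ for all } i\}.$$
For $\alpha=(i,j)$ let $\Delta U_\alpha=U_i(j,a_{-i},t)-U_i(j-1,a_{-i},t)$. Let $\Delta V_\alpha(t_i,k)$ be its expectation given $t_i$ when the opponents use $k$.

**Definition 2** *The pair $(f,c)$ is a monotone extension of $g$ if*

1. *$f$ and the $c_i$ are infinitely differentiable in $t$ on $[0,1]^p$, and $f>0$;*
2. *$\partial\Delta V_\alpha/\partial t_i>0$ for all $\alpha=(i,j)$, all $t_i$ and all $k\in\Sigma$;*
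3. *$\Delta U_{(i,j)}$ is negative when $t_i=0$ and positive when $t_i=1$;*
4. *$\Delta U_{(i,j)}$ is strictly decreasing in $j$.*

Condition 2 strengthens the single crossing condition of Athey (2001). Conditions 3 and 4 correspond to Assumptions 6 and 7 of Beggs (2015). No smooth positive density is excluded: for any $g$ and $f$, the increments $c_i(j,t)-c_i(j-1,t)=H((m_i+1)t_i-j)$ satisfy the definition when $H$ is large.

Equilibrium will always mean Bayesian equilibrium in increasing strategies.

## 3. The Learning Rule

The extension is played at dates $n>n_0$, with signals independent across dates, starting from some $k(n_0)\in\Sigma$. After each play, player $i$ learns the realized differences $\Delta U_\alpha(n)$ at his own cutoffs. He computes
$$\tilde k_\alpha(n)=k_\alpha(n-1)-\frac1{nh_n}K\!\left(\frac{k_\alpha(n-1)-t_i(n)}{h_n}\right)\Delta U_\alpha(n),\tag{1}$$
and $k(n)$ is the orthogonal projection of $\tilde k(n)$ on $\Sigma$. This is the rule of Beggs (2009, 2015).

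The kernel $K$ is a bounded symmetric probability density on $[-1,1]$. The bandwidth is $h_n=n^{-\eta}$ with $1/5<\eta<1/2$. The mean dynamic is
$$\dot k=G(k),\qquad G_\alpha(k)=-f_i(k_\alpha)\,\Delta V_\alpha(k_\alpha,k).\tag{2}$$
Let $\Sigma_\delta$ be the set of profiles in which every action is played on an interval of length at least $\delta$.

**Lemma 1** *In a monotone extension the equilibria are the zeros of $G$, and they are interior. For some $\delta>0$ the limit set of $k(n)$ is almost surely an internally chain transitive set of (2) contained in $\Sigma_\delta$.*

**Definition 3** *The game $g$ is learnable if, in every monotone extension and for every $n_0$ and $k(n_0)$, almost surely every limit point of $k(n)$ is an equilibrium.*

Say that learning *cycles* in an extension if (2) has a non-constant hyperbolic attracting periodic orbit in the interior of $\Sigma$. Such an orbit survives small $C^1$ perturbations of $G$. It also captures the stochastic process.

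**Lemma 2** *Suppose learning cycles. Then, from any initial cutoffs near the orbit, the limit set of $k(n)$ equals the orbit with a probability that tends to one as $n_0\to\infty$. In particular $g$ is not learnable.*

## 4. Examples

**Example 1** (*A Public Good*) Each of $p\ge3$ players contributes 0 or 1, and $g_i(a)=v_i(a_1+\dots+a_p)$ with $v_i$ strictly concave. The term $c_i$ represents the cost of contributing.

The cross differences of player $i$ are the second differences of $v_i$, so they are all negative. No choice of signs makes all three links of a triangle positive. The game is therefore of neither supermodular nor zero-sum type. It is of potential type exactly when the second differences of the $v_i$ are proportional across players.

**Example 2** (*Weights on Cutoffs*) Two players have three actions each. Index rows by the cutoffs of player 1 and columns by those of player 2. Let their cross differences be respectively
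$$\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\begin{pmatrix}1&2\\2&-4\end{pmatrix}.$$
This is not a weighted potential game. It is nevertheless of potential type, with weights $(1,2)$ for player 1 and $(1,1/2)$ for player 2.

**Example 3** (*Complements against Substitutes*) In the same format take
$$\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad-\begin{pmatrix}1&1\\1&\gamma\end{pmatrix},\qquad\gamma>0.$$
Every 2×2 subgame is of zero-sum type. The whole game belongs to one of the three classes only if $\gamma=1$.

## 5. Convergence Results

### 5.1 The Classification

**Theorem 1** *Under Assumption 1, games of potential, supermodular or zero-sum type are learnable. For zero-sum type, each monotone extension has a unique equilibrium and $k(n)$ converges to it almost surely.*

**Theorem 2** *Suppose $g$ satisfies Assumption 1 and is not a 2×2×2 game. If it is of none of the three types, then learning cycles in some monotone extension with private values. Hence $g$ is learnable if and only if it is of potential, supermodular or zero-sum type.*

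A failure of convergence would be of less interest if it always required unusual correlation. It does not.

**Theorem 3** *Suppose $g$ satisfies Assumption 1 and $M_{\alpha\beta}(a)M_{\beta\alpha}(a)>0$ for some $\alpha,\beta,a$. Suppose it is of neither potential nor supermodular type. Then for each $\epsilon>0$ learning cycles in a monotone extension with private values, affiliated signals and*
$$\left|\frac{f(t)}{f_1(t_1)\cdots f_p(t_p)}-1\right|<\epsilon\quad\text{for all }t.$$

Theorem 3 applies to 2×2×2 games as well. In both theorems the private payoffs and the marginal distributions are chosen to suit the game.

It follows that Example 1 is learnable exactly when the second differences are proportional. Example 2 is learnable. Example 3 is learnable exactly when $\gamma=1$.

If $\Gamma$ has a cycle, the potential and zero-sum types each impose a non-trivial polynomial equation on payoffs. This gives:

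**Corollary 1** *Fix any format other than 2×2×2 or a two-player format in which one player has two actions. Almost every game of that format is learnable if and only if it is of supermodular type.*

### 5.2 How Signals Produce Cycles

A *square* $e$ consists of an edge $\{\alpha,\beta\}$ of $\Gamma$ and a profile of actions for the remaining $p-2$ players. Let $M^e$ be the matrix whose only possibly non-zero entries are the corresponding $M_{\alpha\beta}$ and $M_{\beta\alpha}$.

Raising $k_\beta$ moves the marginal type of its owner down one action. The off-diagonal part of the Jacobian of $G$ at an interior point $k$ is therefore
$$B(f,k)=\sum_e w_e(f,k)M^e.\tag{3}$$
Here $w_e(f,k)>0$ is the integral of $f(k_\alpha,k_\beta,\cdot)$ over the signals at which the remaining players take the actions in $e$. The same weight multiplies both entries of a square. This is why the three types survive arbitrary correlation.

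For the converse, call a real square matrix $C$ *oscillatory* if some system
$$\dot z_\alpha=\rho_\alpha(z_\alpha)\big[(Cz)_\alpha-\psi_\alpha(z_\alpha)\big]\tag{4}$$
has a non-constant hyperbolic attracting periodic orbit. The functions $\rho_\alpha$ and $\psi_\alpha$ must be smooth, with $\rho_\alpha>0$ and $\psi_\alpha'>0$.

Call $f$ *flat* at an interior profile $x$ if, for each $\alpha=(i,j)$, it does not vary with $t_i$ while $t_i$ lies in some open interval $I_\alpha$ around $x_\alpha$.

**Lemma 3** *Suppose $f$ is smooth, positive and flat at $x$, and $B(f,x)$ is oscillatory. Then learning cycles in a monotone extension with private values. Its signals are obtained from those of $f$ by a smooth increasing relabelling of each signal.*

Let $\mathcal L$ be the linear span of the $M^e$. Let $\mathcal C$ be the cone of their combinations with strictly positive coefficients.

**Lemma 4** *(a) Every matrix in $\mathcal C$ is a positive multiple of some $B(f,x)$ with $f$ smooth, positive and flat at $x$.*

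*(b) For each $\epsilon>0$ there is a connected open subset $\mathcal U_\epsilon$ of $\mathcal L$ whose closure contains every $M(a)$. Its members have the same representation, with $f$ affiliated and satisfying the bound in Theorem 3.*

It remains to find an oscillatory matrix in these sets when $g$ is of none of the three types. In most cases one comes from a Hopf bifurcation, after some cutoffs have been made to adjust quickly. Games like Example 3 are treated differently. Two pairs of cutoffs oscillate, one three times as fast as the other, and each sustains the other's motion.

## 6. Conclusion

For games satisfying Assumption 1, other than 2×2×2 games, the three traditional reasons for convergence of learning are the only ones that guarantee convergence of the kernel rule in every monotone extension. A convergence theorem for any other such game must use further facts about private payoffs or the distribution of signals.

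The classification has not been established for 2×2×2 games in which every product $M_{\alpha\beta}M_{\beta\alpha}$ is non-positive. Games that violate Assumption 1, through one-way influence or a cut vertex, also remain open.

## Appendix

**Proof of Lemma 1**

By conditions 2–4, each $\Delta V_{(i,j)}(\cdot,k)$ has a single zero. These zeros lie in $(0,1)$, increase strictly with $j$, and are the cutoffs of the best reply. This proves the first statement.

Conditions 3 and 4 make $G$ point strictly inward across each face of $\Sigma$. In particular, $G_{(i,j+1)}>G_{(i,j)}$ when these two cutoffs coincide. By compactness this holds with a uniform margin near each face.

The conditional mean of $n(\tilde k_\alpha(n)-k_\alpha(n-1))$ is $\omega_n(k_\alpha)G_\alpha(k)+O(h_n)$, where $\omega_n$ is the mass of the scaled kernel falling in $[0,1]$. For large $n$ it lies in $[1/2,1]$ and equals one except within $h_n$ of an endpoint. It is non-decreasing near 0, where $G_\alpha>0$, and non-increasing near 1, where $G_\alpha<0$. The conditional mean therefore also points inward near each face, with a uniform margin.

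Let $k\in\Sigma$ and let $k'$ be its projection on $\Sigma_\delta$. Then $k-k'$ is a non-negative combination of outward normals of faces within $O(\delta)$ of $k$. Projection on $\Sigma$ does not increase the distance to $\Sigma_\delta$. Hence, for small $\delta$ and large $n$, the distance $r_n$ from $k(n)$ to $\Sigma_\delta$ satisfies
$$E(r_n^2\mid\mathcal F_{n-1})\le r_{n-1}^2-\frac{\kappa}{n}r_{n-1}+O\!\left(\frac1{n^2h_n}\right)$$
with $\kappa>0$. By Robbins and Siegmund (1971), $r_n$ converges and $\sum r_{n-1}/n<\infty$. So $r_n\to0$ almost surely.

The steps tend to zero uniformly, so eventually no projection occurs and
$$k(n)=k(n-1)+\tfrac1n\big(G(k(n-1))+u(n)+b(n)\big).\tag{5}$$
Here $b(n)=O(h_n^2)$ by symmetry of $K$. The martingale difference $u(n)$ has size $O(1/h_n)$ and conditional variance $O(1/h_n)$. Thus $\sum u(n)/n$ converges, and the limit set theorem (Benaïm, 1999, Proposition 4.1 and Theorem 5.7) gives the result. ∎

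**Proof of Lemma 2**

Choose a compact neighborhood $O$ of the orbit within its basin. Choose a time after which the flow has carried $O$ into the interior of $O$. By Gronwall's inequality over successive intervals of this length, a path of (5) starting in $O$ stays in a compact subset of the basin, provided $n_0$ is large and all partial sums of $(u(n)+b(n))/n$ are small.

By Doob's inequality, applied to the process stopped on leaving that subset, this has probability tending to one. The limit set is then a non-empty compact invariant subset of the basin, so it is the orbit. ∎

**Proof of Theorem 1**

Proposition 6.4 of Benaïm (1999) will be used twice. If a continuous function is strictly decreasing along non-constant solutions, and its values at rest points form a set with empty interior, then every internally chain transitive set consists of rest points.

*Potential type.* By (3), the field $(\lambda_\alpha G_\alpha)$ has a symmetric Jacobian on the convex interior of $\Sigma$. It is thus the gradient of a smooth function, which increases strictly along non-constant solutions. Its critical values are null by Sard's theorem.

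*Zero-sum type.* As $G$ points inward, it has a zero $k^*$. Use the coordinates $q_\alpha=F_i(k_\alpha)$, which also range over $\Sigma$, and put $v_\alpha=\Delta V_\alpha(k_\alpha,k)$. Condition 2 gives $\partial v_\alpha/\partial q_\alpha>0$. For $\beta\ne\alpha$ owned by player $l$,
$$\frac{\partial v_\alpha}{\partial q_\beta}=-\frac{B_{\alpha\beta}(f,k)}{f_i(k_\alpha)f_l(k_\beta)}.$$
So the Jacobian of $(\lambda_\alpha v_\alpha)$ is a positive diagonal matrix plus a skew-symmetric one. Integrating along a segment gives $\sum\lambda_\alpha(q_\alpha-q^*_\alpha)v_\alpha>0$ for $q\ne q^*$. Hence $k^*$ is the only zero, and
$$\sum_\alpha\lambda_\alpha\int_{k^*_\alpha}^{k_\alpha}\frac{F_i(s)-q_\alpha^*}{f_i(s)}\,ds$$
decreases strictly along every other solution.

*Supermodular type.* The following is a special case of Benaïm and Faure (2012), Theorem 4.4 in the numbering of arXiv:1001.4871.

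**Theorem A1** *Let $\Phi$ be the flow of a smooth, Lipschitz, cooperative, irreducible and dissipative vector field on Euclidean space. Let $X$ be a continuous adapted process and let $\gamma(\tau)>0$ tend to zero. Suppose that:*

*(i) for each $T$ there is $C_T$ such that, for all $\zeta>0$,*
$$P\Big(\sup_{s\ge\tau}\sup_{r\le T}|X(s+r)-\Phi_rX(s)|\ge\zeta\ \Big|\ \mathcal F_\tau\Big)\le C_T\gamma(\tau)/\zeta^2;$$

*(ii) for each open ball, the probability given $\mathcal F_\tau$ that it contains $(X(\tau+1)-\Phi_1X(\tau))/\sqrt{\gamma(\tau)}$ is bounded away from zero for large $\tau$.*

*Then the limit set of $X$ almost surely consists of rest points.*

Replace $k_\alpha$ by $s_\alpha k_\alpha$. By (3) and Assumption 1, $\partial G_\alpha/\partial k_\beta$ is then positive on the edges of the connected graph $\Gamma$ and zero at other off-diagonal positions.

First $G$ is extended from $\Sigma_{\delta/3}$ to the whole space. The function $H=G_\alpha+Ck_\alpha$ depends only on $k_\alpha$ and the neighboring cutoffs. For large $C$ its derivatives in these variables lie in some interval $[\kappa,1/\kappa]$ on the projection $Y$ of the convex set $\Sigma_{\delta/4}$. The formula
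$$\max_{y\in Y}\Big\{H(y)+\sum_\beta\min\big(\kappa(z_\beta-y_\beta),(z_\beta-y_\beta)/\kappa\big)\Big\}$$
extends $H$ with the same bounds on its slopes. A fine mollification is $C^1$-close to $H$ on compact subsets of the interior of $Y$. It can therefore be patched to $H$ with all slopes remaining positive.

Now subtract $Ck_\alpha$. Also subtract a smooth function of $k_\alpha$ that vanishes on $[-1,1]$ and has a large constant slope outside $[-2,2]$. Finally, compose with a bounded smooth function with positive derivative that is the identity on the range of $G_\alpha$ and at zero. The resulting field $\tilde G$ is cooperative and irreducible, and can be taken bounded with bounded derivatives. It points inward on all large cubes, so it is dissipative.

Next define an auxiliary process, starting from $k(n_1)$ at a late date $n_1$. Let $\chi$ be continuous with values in $[0,1]$, equal to one on $\Sigma_{\delta/2}$ and zero off $\Sigma_{\delta/3}$. With probability $\chi$ take the step (1). Otherwise take the step $(\tilde G+h_n^{-1/2}\sigma)/n$, where $\sigma$ is a vector of independent random signs. By Lemma 1, $k(n)$ almost surely coincides with this process for some $n_1$.

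Interpolate the auxiliary process on the time scale $\tau_n=\sum_{m\le n}1/m$, and put $\gamma(\tau)=e^{-(1-\eta)\tau}$. The accumulated noise after time $\tau$ has variance $O(\gamma)$. The accumulated bias is $O(e^{-2\eta\tau})$, which is $o(\sqrt\gamma)$ because $\eta>1/5$. The inequalities of Doob and Gronwall give (i).

The verification of (ii) follows Beggs (2015). On $\Sigma_{\delta/3}$, $h_n$ times the conditional covariance of $u(n)$ converges uniformly to the diagonal matrix with entries
$$\Big(\int K^2\Big)f_i(k_\alpha)\,E(\Delta U_\alpha^2\mid t_i=k_\alpha).$$
The off-diagonal terms vanish because one player's kernels have disjoint supports, while two players' kernels are both active with probability $O(h_n^2)$. The diagonal terms are positive because $\Delta U_\alpha$ jumps at a neighboring cutoff. The limiting covariance for the auxiliary process is thus uniformly continuous and uniformly positive definite.

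Linearizing along the solution from $X(\tau)$ gives
$$X(\tau+1)-\Phi_1X(\tau)=\sum_{\tau<\tau_n\le\tau+1}A_nu(n)/n+o_P(\sqrt\gamma).$$
The $A_n$ are derivatives of the flow, known at time $\tau$, and bounded with bounded inverses. Each summand is $O(\gamma)$, so the Lindeberg condition holds after division by $\sqrt\gamma$. By the martingale central limit theorem (Hall and Heyde, 1980), the normalized sum is asymptotically a centered Gaussian, uniformly in $X(\tau)$. Its covariance lies in a compact set of positive definite matrices. This gives (ii). ∎

**Proof of Lemma 3**

Let (4) with $C=B(f,x)$ have its orbit inside the cube $|z_\alpha|<R$. For small $\delta$, the *window* $|t_i-x_\alpha|\le\delta R$ lies in $I_\alpha$. The intervals $I_\alpha$ of each player may be taken disjoint.

Let $e_\alpha(t_i,k)$ be the expectation of $d_\alpha$ given $t_i$. Its derivative in $t_i$ vanishes on player $i$'s intervals and is bounded in absolute value by some $C_0$, uniformly in $k$. Let $\bar d=\max|d_\alpha|$ and choose $H>\max(C_0+1,4\bar d+2)$.

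Take a smooth function $\tilde c_\alpha$ on $[0,1]$, with positive derivative and $|\tilde c_\alpha|\le\bar d+1$, such that
$$\tilde c_\alpha(x_\alpha+\delta z)=-e_\alpha(x_\alpha,x)+\delta\psi_\alpha(z)/f_i(x_\alpha)\qquad(|z|\le R).$$
Take a smooth non-decreasing $\Theta_i$ that rises from 0 to $(m_i+1)H$, equals $jH$ on the window of $(i,j)$, and has slope above $C_0$ outside the intervals $I_{(i,j)}$. Define private payoffs by
$$c_i(j,t_i)-c_i(j-1,t_i)=\Theta_i(t_i)-jH+\tilde c_{(i,j)}(t_i).$$
Condition 2 holds on the intervals by flatness, and elsewhere by the slope of $\Theta_i$. Conditions 3 and 4 follow from $H>4\bar d+2$. By (3),
$$\delta^{-1}G_\alpha(x+\delta z)=(B(f,x)z)_\alpha-\psi_\alpha(z_\alpha)+O(\delta)$$
in the $C^1$ norm on the cube.

Now relabel signals by $t_i=T_i(t_i')$, where $T_i$ is a smooth increasing diffeomorphism of $[0,1]$. This preserves Definition 2. It multiplies the marginal density by $T_i'$, and velocities acquire another such factor when expressed in the old coordinates. In those coordinates the new mean dynamic is therefore $\dot k_\alpha=(T_i')^2G_\alpha(k)$.

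For small $\delta$ one can choose $T_i'=\sqrt{\rho_\alpha(z)}$ at the point mapped to $x_\alpha+\delta z$, for all $|z|\le R$. The dynamic of $z$ is then within $O(\delta)$ of (4) in the $C^1$ norm, so the orbit persists. ∎

**Proof of Lemma 4**

Formula (3) is linear in $f$, so normalization may be ignored.

For each square $e$ on an edge $\{\alpha,\beta\}$, let $\phi_e(t)$ be a product of smooth non-negative functions, one for each signal. The factor for the owner of $\alpha$ equals one near $x_\alpha$ and zero near his other cutoffs. The factor for the owner of $\beta$ is similar. Every other player's factor has integral one and is supported strictly inside the interval on which he takes his action in $e$.

Then $\phi_e$ is flat at $x$. Also $w_{e'}(\phi_e,x)$ is one if $e'=e$ and zero otherwise. Hence
$$B\Big(f_0+\sum\theta_e\phi_e,\,x\Big)=B(f_0,x)+\sum\theta_eM^e.\tag{6}$$
Taking $f_0$ to be a small constant and $\theta_e>0$ proves (a).

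For (b), take $f_0=\exp(\kappa\sum_{i<l}\xi_i(t_i)\xi_l(t_l))$ with $\kappa>0$ small. Here $\xi_i:[0,1]\to[0,1]$ is smooth and non-decreasing. Its derivative vanishes exactly on small closed intervals around player $i$'s cutoffs, and it is chosen to vary continuously with $x$. Choose the factors of $\phi_e$ constant on neighborhoods of these intervals. Their derivatives are then bounded by multiples of $\xi_i'$. So $f=f_0+\sum\theta_e\phi_e$ satisfies
$$\frac{\partial^2\log f}{\partial t_i\partial t_l}=(\kappa+O(|\theta|))\,\xi_i'\xi_l'\ge0\qquad(i\ne l)$$
for small $\theta$ of either sign. Thus $f$ is affiliated, and it satisfies the required bound if $\kappa$ and $\theta$ are small.

By (6) these densities give an open ball in $\mathcal L$ around $B(f_0,x)$. Let $\mathcal U_\epsilon$ be the union of the balls over interior $x$ and small $\kappa$. It is connected because the centers vary continuously. Letting $\kappa\to0$, and then letting $x$ approach the profile that always plays $a$, shows that $M(a)$ is in its closure. ∎

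**Oscillatory Matrices**

Hyperbolic orbits persist, so the oscillatory matrices form an open set. For the same reason it suffices to find a system (4) with $\psi_\alpha'\ge0$. Changes of variable, and of $\rho$ and $\psi$, show that the property is preserved by:

- conjugation by an invertible diagonal matrix;
- multiplication of rows by positive numbers;
- addition of a non-negative diagonal matrix.

**Lemma A1** *A matrix $C$ is oscillatory in each of the following cases.*

*(a) For some diagonal $D\ge0$, the matrix $C-D$ has simple eigenvalues $\mu\pm\mathrm i\omega$ with $\mu,\omega>0$, and all its other eigenvalues have real part below $\mu$.*

*(b) The indices are split into sets $S$ and $S'$, and $D$ is a positive diagonal matrix on $S'$. All eigenvalues of $C_{S'S'}-D$ have negative real part, and*
$$\hat C=C_{SS}+C_{SS'}(D-C_{S'S'})^{-1}C_{S'S}$$
*is oscillatory.*

*(c) A principal submatrix of $C$ is oscillatory.*

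*Proof.* (a) Let $q$ be an eigenvector for $\mu+\mathrm i\omega$. Take $\rho_\alpha=1$ and $\psi_\alpha(z)=(D_\alpha+\nu)z+z^3/|q_\alpha|^2$, omitting the cubic term if $q_\alpha=0$. As $\nu$ falls through $\mu$, one pair of eigenvalues crosses the imaginary axis while the others remain stable.

There are no quadratic terms. The third derivative of the field, applied to $(q,q,\bar q)$, is $-6q$. So the first Lyapunov coefficient is negative, and the Hopf bifurcation produces a hyperbolic attracting orbit (Kuznetsov, 2004, Chapters 3 and 5).

(b) For $\alpha\in S'$ take $\psi_\alpha(z)=D_\alpha z$, and let $\rho_\alpha$ be a large common constant. The fast variables have an exponentially attracting rest point, and the reduced system is (4) for $\hat C$. A hyperbolic attracting orbit of the reduced system persists in the full one (Fenichel, 1979).

(c) Apply (b) with $D$ large, and use openness. ∎

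**Lemma A2** *Let $C$ be 3×3 with non-negative diagonal, and write $\pi_{\alpha\beta}=C_{\alpha\beta}C_{\beta\alpha}$. Then $C$ is oscillatory if either*

*(a) $\pi_{12}>0>\pi_{23}$, or*

*(b) $\pi_{12},\pi_{23},\pi_{13}>0$, and the products $C_{12}C_{23}C_{31}$ and $C_{21}C_{32}C_{13}$ are negative and unequal.*

*Proof.* The diagonal may be taken to be zero. Let $P$ be the sum of the two triple products. In both cases there is $s>0$ with
$$P+\pi_{23}s+\pi_{13}\pi_{12}/s<0.$$
In (a) take $s$ large. In (b) use $P<-2\sqrt{\pi_{12}\pi_{23}\pi_{13}}$.

For $Z=\operatorname{diag}(\zeta_1,\zeta_2,\zeta_3)$, the equation $\det(Z-C)=0$ reads
$$\zeta_3=\frac{P+\pi_{23}\zeta_1+\pi_{13}\zeta_2}{\zeta_1\zeta_2-\pi_{12}}.$$
Put $\zeta_1=s(1+\varepsilon e^{3\pi\mathrm i/4})$ and $\zeta_2=\pi_{12}\zeta_1/s^2$. As $\varepsilon\downarrow0$, the argument of $\zeta_3$ tends to $\pi/4$. So for small $\varepsilon$ we have $Z=D+\mathrm iR^{-1}$ with $D$ and $R$ positive diagonal matrices.

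Then $R(C-D)$ has eigenvalues $\pm\mathrm i$. Its third eigenvalue is its trace, which is negative. Apply Lemma A1(a) to $RC$, with diagonal matrix $RD-\mu I$ for small $\mu>0$. ∎

Some terms are needed for larger matrices. Call $B\in\mathcal L$ *regular* if both entries on every edge of $\Gamma$ are non-zero. For a regular matrix:

- An edge is *aligned* if its two entries have the same sign, and *opposed* otherwise.
- The *gain* of an oriented path or cycle is the product of $|B_{\alpha\beta}/B_{\beta\alpha}|$ along it.
- The matrix is *reversible* if every cycle has gain one.
- A cycle of aligned edges is *frustrated* if it has an odd number of negative edges.

A *reweighting* multiplies both entries of each edge by a common factor $W_{\alpha\beta}\ge0$. It maps $\mathcal L$ into itself.

**Lemma A3** *Let $\Gamma$ be 2-connected. Let $B$ be regular and not reversible, with all edges aligned and some cycle frustrated. Then $B$ has oscillatory reweightings with all factors arbitrarily close to one.*

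*Proof.* Let $Z$ be a shortest frustrated cycle. It has no chord, since a chord would split off a shorter one. Three vertices $S=\{1,2,3\}$ of $Z$ will be chosen below.

For a reweighting $W$, form the matrix $\hat B$ of Lemma A1(b) with $D_v=1/\varepsilon_v$. Its entries are rational functions of $(W,\varepsilon)$. For small $\varepsilon$, the entry $\hat B_{\alpha\beta}$ is a sum over walks from $\alpha$ to $\beta$ whose intermediate vertices lie outside $S$. Each walk contributes the product of its entries, times $\varepsilon_v$ for each intermediate visit to $v$.

Consider the base point at which $W=1$, and $\varepsilon_v$ is small and positive on $Z\setminus S$ and zero elsewhere. Only walks within an arc of $Z$ contribute, and each has the sign of that arc. So near the base point $\hat B$ is an aligned frustrated triangle. Its diagonal is non-negative for $\varepsilon\ge0$, because
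$$\hat B_{\alpha\alpha}=\sum_{v\notin S,\ v\text{ adjacent to }\alpha}\varepsilon_vW_{\alpha v}B_{\alpha v}\big(W_{\alpha v}B_{v\alpha}+O(|\varepsilon|)\big).$$

It suffices to show that the rational function
$$Q=\hat B_{12}\hat B_{23}\hat B_{31}-\hat B_{21}\hat B_{32}\hat B_{13}$$
is not identically zero. It is then non-zero at points with $\varepsilon>0$ arbitrarily near the base point, where Lemmas A2(b) and A1(b) apply.

A walk from one end of a path to the other crosses each edge once more forward than backward. So the contributions of a path in its two directions have a ratio equal to its gain. If $Z$ has gain different from one, $Q\neq0$ at the base point for any choice of $S$.

Otherwise conjugate by a positive diagonal matrix to make $B$ symmetric along $Z$. Some path with distinct ends on $Z$ then has gain different from one. To see this, take a cycle $Z'$ with gain different from one. If it meets $Z$ at least twice, split it at two such vertices. If not, Menger's theorem gives two disjoint paths from $Z$ to $Z'$, one possibly trivial. Joining them by the two arcs of $Z'$ gives two paths with different gains.

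Splitting further at vertices of $Z$ gives such a path $Y$ whose interior avoids $Z$. Take its ends as vertices 1 and 2, and any other vertex of $Z$ as 3. Set $W=1$ on $Z\cup Y$ and $W=0$ elsewhere. For small $\varepsilon>0$,
$$\hat B_{23}=\hat B_{32}\ne0,\qquad\hat B_{31}=\hat B_{13}\ne0,\qquad\hat B_{12}\ne\hat B_{21}.$$
Hence $Q\not\equiv0$. ∎

**Lemma A4** *Let $\Gamma$ be connected with at least four vertices. Let $B$ be regular and not reversible, with all edges opposed. Then some reweighting of $B$ is oscillatory.*

*Proof.* Take a cycle of length $L$ with gain different from one, oriented so that the gain exceeds one. Other edges can be removed by reweighting, and other vertices by Lemma A1(c). Up to positive reweighting and diagonal conjugation, the matrix of the cycle is determined by its gain and the sign of its forward product.

One representative is $rJ-r^{-1}J^{-1}$. Here $r>1$ and $J$ is a signed cyclic shift, with $J^L=\pm I$ according to that sign.

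*Case 1: negative product.* The eigenvalues are $r\zeta-r^{-1}\zeta^{-1}$ with $\zeta^L=-1$. Those with $\zeta=e^{\pm\pi\mathrm i/L}$ satisfy Lemma A1(a) with $D=0$.

*Case 2: $L=3$, positive product.* The rightmost eigenvalue is $\mu_0=r-1/r$. It is simple, with left and right eigenvector $(1,1,1)/\sqrt3$. Retain one edge from the triangle to a fourth vertex, with entries scaled to $\varepsilon$ and $-\varepsilon$. Let $D$ equal $\mu_0-\varepsilon/\sqrt3$ on the triangle and zero at the fourth vertex.

At $\varepsilon=0$ the matrix less $D$ has a semisimple double eigenvalue zero, and its other eigenvalues are stable. The first-order perturbation on the null space is
$$\frac{\varepsilon}{\sqrt3}\begin{pmatrix}1&1\\-1&0\end{pmatrix}.$$
Its eigenvalues are non-real with positive real part, so Lemma A1(a) applies.

*Case 3: $L=4$, positive product.* Write the gain as $\sigma^2$ with $\sigma>1$. Let $z_1=y_1+y_1^3$ and $z_2=y_2+y_2^3$, and consider
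$$\begin{aligned}\dot y_1&=z_2-\varepsilon z_4,&\qquad\dot y_2&=-z_1+\varepsilon\sigma z_3-\varepsilon b_1y_2,\\ \dot z_3&=\nu z_4-\varepsilon z_2-\varepsilon b_2z_3,&\dot z_4&=-\nu z_3+\varepsilon\sigma z_1.\end{aligned}\tag{7}$$
For positive $\varepsilon,\nu,b_1,b_2$, this is a system (4) in the variables $z$, with $\psi_\alpha'\ge0$. Its matrix represents the cycle.

At $\varepsilon=0$ there are two independent oscillators, with energies
$$E_1=\sum_{j=1,2}\Big(\frac{y_j^2}2+\frac{y_j^4}4\Big),\qquad E_2=\frac{z_3^2+z_4^2}2.$$
Let $T(E_1)$ be the period of the first. With $w=y_2+\mathrm iy_1$, its equation is $\dot w=\mathrm i(w+\frac34|w|^2w+\frac14\bar w^3)$. Its small solutions with $w(0)>0$ are
$$w=Ae^{\mathrm i\omega\tau}-\tfrac1{16}A^3e^{-3\mathrm i\omega\tau}+O(A^5),\qquad\omega=1+\tfrac34A^2+O(A^4).$$
Fix a small energy $E_1^*>0$. There $T'\ne0$, and $z_1=-\dot y_2$ has a non-zero third harmonic. Write $T=T(E_1^*)$ and set $\nu=6\pi/T$.

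The symmetry $(y_1,y_2)\mapsto(y_2,-y_1)$ gives $z_2(\tau)=z_1(\tau+T/4)$. The second oscillator has $(z_3,z_4)=\sqrt{2E_2}\,(\sin(\nu\tau+\theta),\cos(\nu\tau+\theta))$, so $z_3(\tau-T/4)=z_4(\tau)$. Since $z_1$ is odd in $\tau$,
$$\int_0^Tz_2z_3\,d\tau=\int_0^Tz_1z_4\,d\tau=\kappa\sqrt{E_2}\sin\theta,\qquad\kappa\ne0.$$
Put $X(\theta,E_2)=(\sigma-1)\kappa\sqrt{E_2}\sin\theta$. To first order, the coupling adds the same amount $\varepsilon X$ to both energies over one period.

The return map of (7) to the section $y_1=0$, $y_2>0$ has the form
$$\theta\mapsto\theta+\nu T(E_1)-6\pi+O(\varepsilon),\qquad E_j\mapsto E_j+\varepsilon R_j+O(\varepsilon^2).$$
At $E_1=E_1^*$,
$$R_1=X-b_1\int_0^Tz_2y_2\,d\tau,\qquad R_2=X-b_2TE_2.$$
Take $E_2=1$ and choose $\theta$ with $X>0$ and $T'X_\theta<0$. Then choose $b_1,b_2>0$ so that $R_1=R_2=0$. The Jacobian determinant of $(\nu T(E_1),R_1,R_2)$ is $\pm\nu T'X_\theta b_2T\ne0$. By the implicit function theorem, the return map has a nearby fixed point for small $\varepsilon>0$.

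In the coordinates $(\theta,(E_1-E_1^*)/\sqrt\varepsilon,E_2)$, its derivative there is
$$I+\sqrt\varepsilon\begin{pmatrix}0&\nu T'&0\\X_\theta&0&X_{E_2}\\0&0&0\end{pmatrix}+\varepsilon\begin{pmatrix}*&0&*\\0&*&0\\X_\theta&0&X_{E_2}-b_2T\end{pmatrix}+O(\varepsilon^{3/2}).$$
The first displayed matrix has two non-zero imaginary eigenvalues and a simple zero. The zero has left eigenvector $(0,0,1)$ and right eigenvector $(-X_{E_2}/X_\theta,0,1)$. So there is a non-real pair of multipliers and a real multiplier $1-\varepsilon b_2T+o(\varepsilon)$.

The divergence of (7) is $-\varepsilon(b_1+b_2)$. The product of the three multipliers is therefore $1-\varepsilon(b_1+b_2)T+o(\varepsilon)$. It follows that the non-real pair has squared modulus $1-\varepsilon b_1T+o(\varepsilon)$. The orbit is hyperbolic and attracting.

*Case 4: $L=5$.* Reweight so that $\sqrt{|B_{\alpha\beta}B_{\beta\alpha}|}$ equals $1,\varepsilon^2,1,\varepsilon,\varepsilon$ on successive edges. The characteristic polynomial is
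$$\lambda\big[\lambda^4+(2+2\varepsilon^2+\varepsilon^4)\lambda^2+1+2\varepsilon^2+2\varepsilon^6\big]-P\varepsilon^4.$$
The constant $P$ is non-zero because the forward and backward products have different absolute values.

One root is $O(\varepsilon^4)$. The two roots near $\mathrm i$ satisfy $\lambda^2=-1+\varepsilon^2\zeta$, where $(\zeta+1)^2=2-\mathrm iP+o(1)$. Their real parts are $\varepsilon^2\operatorname{Im}\zeta/2+o(\varepsilon^2)$, which have opposite signs and exact order $\varepsilon^2$. Lemma A1(a) applies.

*Case 5: $L\ge6$.* Let $u,v,v',u'$ be consecutive vertices. Apply Lemma A1(b) with $S'=\{v,v'\}$ and $D=dI$. The stability condition holds for every $d>0$, since the edge $vv'$ is opposed.

As $d\to0$, the reduced matrix tends to that of a cycle of length $L-2$. Its new edge has entries
$$\frac{B_{uv}B_{vv'}B_{v'u'}}{|B_{vv'}B_{v'v}|},\qquad\frac{B_{u'v'}B_{v'v}B_{vu}}{|B_{vv'}B_{v'v}|}.$$
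This edge is opposed and the gain of the cycle is unchanged. The new edge can be reweighted by reweighting $uv$. Induction on $L$ and openness complete the proof. ∎

**Proof of Theorems 2 and 3**

If $\Gamma$ is a single edge, $g$ is of potential or zero-sum type according as the edge is aligned or opposed. So suppose there are at least two edges.

Let $\mathcal U=\mathcal C$ for Theorem 2 and $\mathcal U=\mathcal U_\epsilon$ for Theorem 3. In each case $\mathcal U$ is connected and open in $\mathcal L$, and its closure contains every $M(a)$. Relabelling signals preserves affiliation and the ratio $f/\prod f_i$. By Lemmas 3 and 4, it therefore suffices to find an oscillatory matrix in $\mathcal U$. Suppose there is none.

*Step 1: changing one edge at a time.* The space $\mathcal L$ is a direct sum of subspaces, one for each edge. By Assumption 1(a), the irregular matrices form a finite union of hyperplanes. Hyperplanes belonging to different edges meet in codimension two, and removing these intersections leaves $\mathcal U$ connected.

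Hence any two regular matrices in $\mathcal U$ are joined by a finite chain of regular matrices in $\mathcal U$, in which successive sign patterns differ on at most one edge.

*Step 2: all edges are of one kind.* If a regular matrix had both aligned and opposed edges, two of different kinds would share a vertex. It would then be oscillatory by Lemmas A2(a) and A1(c). So each regular matrix in $\mathcal U$ has edges of one kind only.

By Step 1 the kind is the same throughout $\mathcal U$. Under the hypothesis of Theorem 3 it is aligned, since regular matrices in $\mathcal U$ approximate each $M(a)$.

*Step 3: reversible matrices.* Suppose that all matrices in $\mathcal L$ near some regular $B\in\mathcal U$ are reversible. Gains of paths in $B$ then depend only on their endpoints. As in Kolmogorov's criterion, there are $\lambda_\alpha>0$ with $\lambda_\alpha|B_{\alpha\beta}|=\lambda_\beta|B_{\beta\alpha}|$.

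Each $M^e$ is proportional to $B$ on its edge. If $p=2$, this is because each edge has only one square. Otherwise the edge lies on a cycle, whose gain in $B+\theta M^e$ equals one for all small $\theta$.

Thus $g$ is of potential type if the edges are aligned, and of zero-sum type if they are opposed. This contradicts the hypotheses. So matrices that are regular and not reversible are dense in $\mathcal U$. In particular $\Gamma$ is not a tree, and so it is 2-connected.

*Step 4: aligned edges.* Suppose the edges are aligned and some regular matrix in $\mathcal U$ has a frustrated cycle. By Step 3 it can be taken not reversible. Lemma A3 then gives an oscillatory matrix in $\mathcal U$, a contradiction.

So no regular matrix in $\mathcal U$ has a frustrated cycle. Changing the sign of exactly one edge would create one, so by Step 1 all have the same sign pattern. A pattern without frustrated cycles has the form $s_\alpha s_\beta$ (Harary, 1953). Passing to the closure gives $s_\alpha s_\beta M_{\alpha\beta}(a)\ge0$ for all $a$. Thus $g$ is of supermodular type, again a contradiction. This proves Theorem 3.

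*Step 5: opposed edges.* There remains the case of Theorem 2 in which all edges are opposed. A 2-connected graph on three vertices is a triangle, which arises only from a 2×2×2 game. So $\Gamma$ has at least four vertices.

By Step 3 and Lemma A4, some matrix in $\mathcal C$ has an oscillatory reweighting. That reweighting lies in the closure of $\mathcal C$. By openness $\mathcal C$ itself contains an oscillatory matrix, a contradiction.

The final assertion of Theorem 2 now follows from Theorem 1 and Lemma 2. ∎
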